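\documentclass[11pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amsfonts,amssymb,amsthm}

\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\imp}{\to}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}

\title{Asymptotically Tight Integrality Gaps for the Clause Minimization of Implication Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Finding an implication system (a definite Horn CNF) with the fewest clauses among those equivalent to a given one is a set covering problem. For systems on $n$ variables, Boros, \v{C}epek and Makino (2026) approximate it within a factor of $(\frac14+\delta)n$.

We show that $\frac14$ is the exact constant for the linear relaxation of this covering problem. A polynomial time algorithm stays within $\frac n4+1$ times the fractional optimum, and for every fixed $\delta>0$ there are systems with bodies of bounded size whose integrality gap is at least $(\frac14-\delta)n$. This gap persists through $\Omega(n)$ levels of the Sherali--Adams hierarchy and $\Omega(\sqrt n)$ levels of the Lasserre hierarchy, even if a bound on the objective is lifted with the constraints. For the program restricted to the bodies of the canonical GD-basis, the order $\sqrt n$ is best possible. For the subproblem formed by all $p$ such bodies with a given closure, the gap is at most $(\frac4{27}+\frac2{\sqrt p})n+1$, and $\frac4{27}$ cannot be decreased.

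We also show that the worst ratio between the minimum number of clauses and the maximum number of disjoint essential sets is $(\frac12+o(1))n$. The previous bounds were $\Omega(\sqrt n)$ and $n$ (Hellerstein and Kletenik, 2013). Our lower bounds need no complexity assumption. They concern these relaxations, not arbitrary algorithms.
\end{abstract}

\section{Introduction}

Let $V$ be a set of $n$ Boolean variables. A \emph{clause} $B\imp v$ has a \emph{body} $B\subseteq V$ and a \emph{head} $v\in V\setminus B$. We identify a truth assignment with the set $W$ of its true variables, and say that $W$ \emph{violates} $B\imp v$ if $B\subseteq W$ and $v\notin W$. A \emph{rule} $B\imp A$ abbreviates the clauses $B\imp v$, $v\in A$. An \emph{implication system} $\Phi$ is a set of rules, and $cnf(\Phi)$ counts its clauses. A set violating none of them is \emph{closed}. The least closed superset $\CC_\Phi(S)$ of a set $S$ is found in polynomial time by forward chaining, that is, by adding heads of violated clauses as long as there are any. Two systems are \emph{equivalent} if they have the same closed sets. \emph{Clause minimization} asks for the least number $OPT$ of clauses in a system equivalent to $\Phi$.

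The problem occurs in the theory of databases, directed hypergraphs, closure systems and Horn functions. The number of bodies can be minimized in polynomial time \cite{Maier80,ADS86}, and the canonical body-minimum system is known as the \emph{GD-basis} \cite{GD86}. In contrast, $OPT$ is NP-hard to approximate within $2^{\log^{1-o(1)}n}$ \cite{BG14}, see also \cite{BDMT10}. Hammer and Kogan \cite{HK93} obtained the factor $n-1$, and Boros, \v{C}epek and Makino \cite{BCM26} recently lowered it to $(\frac14+\delta)n$. They split the bodies of the GD-basis into \emph{classes} with a common closure. Small classes are treated by exhaustive search. In a large class, the output is compared with the number of bodies.

It is natural to ask how much stronger lower bounds on $OPT$ would gain. Call $B\imp v$ an \emph{implicate} if $v\in\CC_\Phi(B)\setminus B$. The \emph{essential set} $\cE(W)$ of a non-closed set $W$ consists of the implicates that $W$ violates. A set of implicates is equivalent to $\Phi$ exactly when it meets all these sets, see \cite{BCKK10}. Hence $OPT$ is the $0$-$1$ optimum of
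\begin{equation}\label{eq-cover}
\min\sum_C x_C\quad\text{subject to}\quad \sum_{C\in\cE(W)}x_C\ge1\ \text{ for all non-closed }W,\qquad x\ge0 .
\end{equation}
Let $LP$ be its fractional optimum, and let $ess$ be the largest number of pairwise disjoint sets $\cE(W)$. Then $ess\le LP\le OPT$, and $ess$ is at least the minimum number of bodies \cite{HK13}. For instance, in
\[
\Phi=\{\,\{a,b\}\imp c,\ \{a,c\}\imp b,\ \{b,c\}\imp a,\ \{t\}\imp\{a,b,c\}\,\}
\]
the last body needs two of its three heads, while weight $\frac12$ on each suffices fractionally. Here $ess=4$, $LP=4.5$ and $OPT=5$.

\v{C}epek, Ku\v{c}era and Savick\'y \cite{CKS12} constructed Horn functions for which $OPT/ess$ is of order $\log n$. Hellerstein and Kletenik \cite{HK13} showed that the worst ratio is $\Omega(\sqrt n)$ and at most $n$. We know of no earlier work determining the order of $OPT/LP$ for Horn functions.

In this paper we find both ratios with their leading constants. We also treat the bounds $SA_r$ and $LAS_r$ given by level $r$ of the Sherali--Adams and Lasserre hierarchies, applied to \eqref{eq-cover} restricted to the bodies of the GD-basis.
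\begin{itemize}
\item A system with at most $(\frac n4+1)LP$ clauses can be found in polynomial time, and $OPT\le\lceil\frac n2\rceil ess$ (Theorems \ref{thm-quarter} and \ref{thm-ess}).
\item Both constants are optimal. Moreover, the worst-case gap remains $(\frac14+o(1))n$ for $SA_r$ when $r=o(n)$ and for $LAS_r$ when $r=o(\sqrt n)$ (Theorem \ref{thm-gap}).
\item The gap of $LAS_r$ is $o(n)$ as soon as $r/\sqrt n\to\infty$ (Theorem \ref{thm-high}).
\item For large classes, the optimal constant is $\frac4{27}$ (Theorems \ref{thm-large} and \ref{thm-gaplarge}).
\end{itemize}
Thus the factor of \cite{BCM26} is exactly what these relaxations can certify on their own. If small classes are still searched exhaustively and a relaxation is used for each large class, the constant improves to $\frac4{27}$ and no further. These are not hardness results: we observe at the end of the paper that enumeration inside large classes can pass both constants.

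Section 3 decomposes the program, following \cite{AN14,BB17,BCM26}. Section 4 proves the upper bounds. It builds on the merging and cycle constructions for key Horn functions in \cite{BBCKM22} and on the averaging argument of \cite{BCM26}.

Section 5 contains the examples. Their starting point is the folklore fact that hitting all half-size subsets of an $n$-set has integrality gap about $n/4$. Listing all half-size bodies would take exponentially many rules, so we use a threshold process on an expander (see \cite{CFKR15} for spectral estimates of such processes). We then repeat the resulting subproblem many times, as in \cite{BDMT10,HK13}. Sherali--Adams gaps for set cover with long constraints, without a lifted objective, appear in \cite{CFG12}. Lasserre solutions that put most of their mass on the empty set were used in \cite{KLM16}, and polynomial approximation was applied to the Lasserre rank of particular symmetric programs in \cite{K19,KPW21}. Lemmas \ref{lem-spread} and \ref{lem-small} develop these ideas. Section 6 deals with the higher Lasserre levels.

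\section{Preliminaries}

A \emph{covering program} minimizes $\sum_i x_i$ subject to constraints $\sum_{i\in A}x_i\ge1$. We regard polynomials in its variables as functions on the Boolean cube. For a number $Z$, let $g$ range over the polynomials $\sum_{i\in A}x_i-1$ of the constraints and the polynomial $Z-\sum_ix_i$. A \emph{level $r$ Lasserre solution of value $Z$} is a linear functional $L$ on the polynomials of degree at most $2r+2$ such that
\[
L(1)=1,\qquad L(q^2)\ge0\ \text{ if }\deg q\le r+1,\qquad L(gq^2)\ge0\ \text{ if }\deg q\le r .
\]
For a \emph{Sherali--Adams solution}, the inequalities are required only when $q$ is a product of factors $x_i$ and $1-x_i$. The infima of the values of such solutions are $LAS_r$ and $SA_r$. Leaving out the polynomial $Z-\sum_ix_i$ and minimizing $L(\sum_i x_i)$, as is more usual, can only give smaller numbers. The vector $(L(x_i))$ is a fractional solution of weight at most $Z$, so $LP\le SA_r\le LAS_r\le OPT$.

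We write $T_r$ for the Chebyshev polynomial, defined by $T_r(\cos\varphi)=\cos r\varphi$. The next lemma combines Friedman's theorem with the expander mixing lemma. In it, $e(A,B)$ counts the adjacent pairs in $A\times B$.

\begin{lemma}[\cite{F08,V12}]\label{lem-expander}
For every even $d\ge4$ and all large $N$, there is a simple $d$-regular graph on $N$ vertices in which all vertex sets $A,B$ satisfy
\[
\Bigl|e(A,B)-\frac{d|A||B|}N\Bigr|\le2\sqrt d\,\sqrt{|A||B|\Bigl(1-\frac{|A|}N\Bigr)\Bigl(1-\frac{|B|}N\Bigr)} .
\]
\end{lemma}

An \emph{interval} of a set is a possibly empty run of consecutive elements in some fixed cyclic order of that set.

\begin{lemma}\label{lem-interval}
Let $y$ be a nonnegative weighting of a set $A$, and let $0\le\alpha\le1$. Then $A$ has an interval $D$ with $|D|\ge\alpha|A|-1$ such that $y(D)=0$ or $y(D)<\alpha y(A)$.
\end{lemma}
\begin{proof}
If $\alpha|A|\le1$, take $D=\emptyset$. Otherwise, average over the intervals of length $\lceil\alpha|A|\rceil-1$.
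\end{proof}

\section{Decomposition of the covering program}

Let $H$ be the closure of a body of $\Phi$. As in \cite{BCM26}, $\Phi_{\subsetneq H}$ consists of the rules whose bodies $B$ satisfy $\CC_\Phi(B)\subsetneq H$. We denote its closure operator by $\sigma_H$ and put
\[
\cQ_H=\{W\subsetneq H\mid \sigma_H(W)=W,\ \CC_\Phi(W)=H\}.
\]
Note that $\CC_\Phi(S)=H$ implies $\sigma_H(S)\in\cQ_H\cup\{H\}$. Let $\cH$ be the family of body closures $H$ with $\cQ_H\ne\emptyset$. The \emph{class} $\cP_H$ consists of the inclusion-minimal members of $\cQ_H$.

\begin{lemma}\label{lem-Q}
(a) If $W\in\cQ_H$ violates an implicate $B\imp v$, then $\CC_\Phi(B)=H$, and $\sigma_H(B)$ is a member of $\cQ_H$ contained in $W$.

(b) For every non-closed set $X$ there is $H\in\cH$ with $X\cap H\in\cQ_H$.
\end{lemma}
\begin{proof}
(a) We have $\sigma_H(B)\subseteq W\subsetneq H$. If $\CC_\Phi(B)\ne H$, then forward chaining from $B$ uses only rules of $\Phi_{\subsetneq H}$. This gives $v\in\sigma_H(B)\subseteq W$, a contradiction.

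(b) Among the rules of $\Phi$ violated by $X$, choose one whose body has an inclusion-minimal closure $H$. Both $X$ and $H$ are closed for $\Phi_{\subsetneq H}$, and hence so is $X\cap H$. This set contains the body of the chosen rule and misses one of its heads.
\end{proof}

Every $P\in\cP_H$ violates a rule of $\Phi$, so by (a) it equals $\sigma_H(B)$ for a body $B$ of $\Phi$. The classes can therefore be computed in polynomial time. Their members are the bodies of the GD-basis, although our proofs use only the definition above.

The \emph{program of the class} has variables $x_{P,v}\ge0$ for $P\in\cP_H$, $v\in H\setminus P$, and constraints
\begin{equation}\label{eq-class}
\sum_{P\in\cP_H,\,P\subseteq W}\ \sum_{v\in H\setminus W}x_{P,v}\ge1\qquad(W\in\cQ_H).
\end{equation}
Its $0$-$1$ and fractional optima are $OPT_H$ and $LP_H$. The disjoint union of these programs is the \emph{GD-program} of $\Phi$. The numbers $SA_r$ and $LAS_r$ of $\Phi$ refer to this program.

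\begin{lemma}\label{lem-decomp}
Every solution of the GD-program is a solution of \eqref{eq-cover}. Furthermore, $OPT=\sum_{H\in\cH}OPT_H$ and $LP=\sum_{H\in\cH}LP_H$.
\end{lemma}
\begin{proof}
By Lemma \ref{lem-Q}(b), the constraint of $X$ in \eqref{eq-cover} contains all variables of the constraint of some $X\cap H$ in \eqref{eq-class}. This proves the first claim.

Conversely, take a solution of \eqref{eq-cover}. Suppose an implicate $B\imp v$ is violated by a member of some $\cQ_H$. By Lemma \ref{lem-Q}(a), $H$ is determined by $B$, and we can move the weight of $B\imp v$ to $P\imp v$ for some $P\in\cP_H$ with $P\subseteq\sigma_H(B)$. Every member of $\cQ_H$ violating the old clause violates the new one. Dropping all other weights, and truncating at $1$, gives a solution of the GD-program. It has no larger weight, and it is integral if the original solution was.
\end{proof}

Let us now fix $H\in\cH$, omit it from subscripts, and write $h=|H|$ and $p=|\cP|$. We build $0$-$1$ solutions gradually. We maintain a partition of $\cP$ into \emph{groups}, each with a distinguished member called its \emph{root}, and a set of chosen rules, such that
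\begin{itemize}
\item[$(*)$] if $W\in\cQ$ violates no chosen rule and contains a member of a group, then it contains the root of that group.
\end{itemize}
Initially the groups are singletons and no rule is chosen.

An \emph{exit} of a group $G$ with root $P$ is a set $X\subseteq H\setminus P$ such that $\sigma(P\cup X)$ equals $H$ or contains a member of $\cP\setminus G$. If there are at least two groups, then $\sigma(P\cup X)$ contains a member of another group $G'$ in both cases. We may then \emph{merge}: we choose the rule $P\imp X$ and unite $G$ with $G'$, keeping the root of $G'$. This preserves $(*)$.

A set of rules with bodies in $\cP$ and heads in $H$ is a \emph{completion} if every $W\in\cQ$ containing a root violates one of them. By $(*)$, a completion and the chosen rules together solve \eqref{eq-class}. When only one group remains, the rule $P\imp X$ of any exit is a completion.

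For a solution $x$ of \eqref{eq-class}, a group $G$ and a set $D\subseteq H$, we put
\[
y_G(D)=\sum_{P\in G}\sum_{v\in D\setminus P}x_{P,v},\qquad z_G=y_G(H).
\]
We write $y$ and $z$ for the same sums taken over all of $\cP$. The solution $x$ appears only in the analysis. None of our procedures needs to know it.

\begin{lemma}\label{lem-exit}
Let $G$ be a group with root $P$.

(a) We have $z_G\ge|G|$, and so $z\ge p$.

(b) If $D\subseteq H\setminus P$ and $y_G(D)<1$, then $H\setminus(P\cup D)$ is an exit of $G$.

(c) An exit of size at most $|H\setminus P|(1-1/z_G)+1$ can be found in polynomial time.
\end{lemma}
\begin{proof}
For (a), add the constraints of the sets $W\in G$. If (b) failed, then $W=\sigma(H\setminus D)$ would belong to $\cQ$ and contain no member of $\cP\setminus G$. Its constraint would give $y_G(D)\ge1$. For (c), test the complement of each interval of $H\setminus P$ and keep the smallest exit. The bound follows from (b) and Lemma \ref{lem-interval} with $\alpha=1/z_G$.
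\end{proof}

\section{Approximation against the covering bounds}

Our algorithm makes at most two merges and then applies one of two completion procedures.

\subsection*{Procedure 1}

\begin{lemma}\label{lem-two}
If there are exactly two groups, then a completion with at most $h(1-1/z)+2$ clauses can be found in polynomial time.
\end{lemma}
\begin{proof}
Let $P_1,P_2$ be the roots. Put $A_1=P_1\setminus P_2$, $A_2=P_2\setminus P_1$, $A_0=H\setminus(P_1\cup P_2)$ and $u=|A_0|+|A_1|+|A_2|\le h$. If $\{i,j\}=\{1,2\}$, $D\subseteq A_0\cup A_i$ and $\sigma(H\setminus D)=H$, then
\[
P_i\imp A_j,\qquad P_j\imp(A_0\cup A_i)\setminus D
\]
is a completion with $u-|D|$ clauses. The procedure tries both values of $i$ and all unions $D$ of an interval of $A_i$ with an interval of $A_0$, and keeps the best completion. By \eqref{eq-class}, the condition $\sigma(H\setminus D)=H$ holds whenever $y(D)<1$.

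Write $y_k=y(A_k)$. The constraints of $P_1$ and $P_2$ give $y_0+y_1\ge1$, $y_0+y_2\ge1$ and $2\le y_0+y_1+y_2\le z$. Let $\lambda_1\in[0,1]$ be least with $y_1+\lambda_1y_0\ge1$, and put $\lambda_2=1-\lambda_1$ and $w_i=y_i+\lambda_iy_0$. Either $\lambda_1=0$ or $w_1=1$, and in both cases $w_2\ge1$. For one of the two values of $i$,
\[
\frac{|A_i|+\lambda_i|A_0|}{w_i}\ge\frac u{w_1+w_2}\ge\frac uz .
\]
Apply Lemma \ref{lem-interval} to $A_i$ with $\alpha=1/w_i$ and to $A_0$ with $\alpha=\lambda_i/w_i$. The union $D$ of the two intervals has $y(D)<1$ and $|D|\ge u/z-2$.
\end{proof}

\subsection*{Procedure 2}

For a cyclic order $P_1,\dots,P_k$ of the roots, with $P_{k+1}=P_1$, the following rules form a completion:
\begin{equation}\label{eq-cycle}
P_i\imp P_{i+1}\setminus P_i\quad(1\le i\le k),\qquad P_1\imp H\setminus(P_1\cup\dots\cup P_k).
\end{equation}

\begin{lemma}\label{lem-odd}
If the number $k\ge3$ of groups is odd, then a completion with at most $h(k+1)/4$ clauses can be found in polynomial time.
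\end{lemma}
\begin{proof}
Walecki's construction (see \cite{A08}) splits the complete graph on the roots into $(k-1)/2$ Hamiltonian cycles. Traversing each in both directions gives $k-1$ cyclic orders, in which every ordered pair of roots is consecutive exactly once. A variable lying in exactly $s\ge1$ roots is a head $s(k-s)\le(k^2-1)/4$ times in the corresponding $k-1$ systems \eqref{eq-cycle}. A variable lying in no root is a head once in each. The average system therefore has at most $h(k+1)/4$ clauses, and we return the smallest.
\end{proof}

\subsection*{Polynomial time approximation algorithm}

\begin{center}
\fbox{\parbox{0.88\textwidth}{\small
\centerline{\sc Merge and Complete}
\medskip
{\bf Input}: A class $\cP$ with $p$ members.\\[2pt]
{\bf Step 1}: Merge once if $p=3$ or $p\ge4$ is even, and twice if $p\ge5$ is odd. For each merge, apply Lemma \ref{lem-exit}(c) to all groups and use the smallest exit found.\\[2pt]
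{\bf Step 2}: Complete by Lemma \ref{lem-exit}(c) if one group remains, by Procedure 1 if two remain, and by Procedure 2 otherwise.}}
\end{center}

\begin{theorem}\label{thm-quarter}
For every implication system on $n$ variables, an equivalent system with at most $(\frac n4+1)LP$ clauses can be computed in polynomial time.
\end{theorem}
\begin{proof}
Run the algorithm on each class, and let $z=LP_H$. Among $j$ groups one has $z_G\le z/j$, so a merge made with $j$ groups costs at most $h(1-j/z)+1$ clauses. The output for the class thus has at most $h\beta+p$ clauses, with $\beta$ as follows.
\[
\renewcommand{\arraystretch}{1.4}
\begin{array}{l|l|l}
p&\beta&4z(\frac z4-\beta)\\\hline
1\text{ or }2&1-\frac1z&(z-2)^2\\
3&2-\frac4z&(z-4)^2\\
\text{even},\ \ge4&1-\frac pz+\frac p4&(z-p)(z-4)\\
\text{odd},\ \ge5&2-\frac{2p-1}z+\frac{p-1}4&(z-p-1)^2+(p-5)(z-p+1)
\end{array}
\]
Since $z\ge p$, the last column is nonnegative. Hence $h\beta+p\le(\frac h4+1)z$, and Lemma \ref{lem-decomp} finishes the proof.
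\end{proof}

\subsection*{Large classes and disjoint essential sets}

\begin{theorem}\label{thm-large}
For a class $\cP_H$ with $p$ members, a $0$-$1$ solution of \eqref{eq-class} with at most $\bigl((\frac4{27}+\frac2{\sqrt p})|H|+1\bigr)LP_H$ clauses can be computed in polynomial time.
\end{theorem}
\begin{proof}
The claim is trivial for $p=1$, so let $p\ge2$. Put $\eta=1/\sqrt p$ and $u_P=1-|P|/h$. Scan $\cP$ in order of nondecreasing size. Declare $P$ a \emph{hub} unless some earlier hub $Q$ satisfies
\[
|Q\setminus P|\le(u_P(1-u_P)+\eta)h ,
\]
in which case assign $P$ to $Q$. Regard the indicator functions of the hubs as random variables on the uniform space $H$. Their variances are at most $\frac14$. If the hub $Q$ precedes the hub $P$, their covariance is $(1-u_Q)u_P-|Q\setminus P|/h<-\eta$. With $k$ hubs, the variance of the sum gives $0\le k/4-k(k-1)\eta$. Hence $k\le1+\sqrt p/4$.

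For each singleton group $\{P\}$, find an exit $X_P$ by Lemma \ref{lem-exit}(c), and choose a member $f(P)\ne P$ of $\cP$ inside $\sigma(P\cup X_P)$. The cycles of the map $f$ are disjoint and have length at least two. So we can color $\cP$ with two colors such that each cycle receives both.

For a color $c$, form the following system. A hub $P$ gets the rule $P\imp H\setminus P$. A non-hub $P$ of color $c$ gets $P\imp Q\setminus P$, where $Q$ is its hub. Any other $P$ gets $P\imp X_P$. Suppose that $W\in\cQ$ violates none of these rules. Then $W$ contains no hub, and hence no member of color $c$. It contains some $P\in\cP$, and therefore also $f(P),f(f(P)),\dots$, including a member of color $c$. This contradiction shows that both systems solve \eqref{eq-class}.

Take an optimal fractional solution and a non-hub $P$, and write $u=u_P$ and $w=z_{\{P\}}\ge1$. Averaged over the two systems, the number of heads of $P$ is at most
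\[
\frac h2\,u\Bigl(2-u-\frac1w\Bigr)+\frac{\eta h+1}2\le\frac4{27}hw+\frac{\eta h+1}2 .
\]
Here we used that the nonnegative numbers $u$, $1/w$ and $2-u-1/w$ have sum $2$, so their product is at most $\frac8{27}$. The smaller system has at most
\[
\frac4{27}hz+\frac{h\sqrt p+p}2+h\Bigl(1+\frac{\sqrt p}4\Bigr)\le\frac4{27}hz+2h\sqrt p+p
\]
clauses, and the claim follows from $p\le z$.
\end{proof}

\begin{theorem}\label{thm-ess}
Every implication system on $n$ variables satisfies $OPT\le\lceil n/2\rceil\cdot ess$.
\end{theorem}
\begin{proof}
By Lemma \ref{lem-Q}(a), members of different families $\cQ_H$ have disjoint essential sets. We may therefore argue class by class.

Let $p\ge2$. If $P\in\cP$ violates an implicate $B\imp v$, then $P=\sigma(B)$, so the $p$ sets $\cE(P)$ are disjoint. Apply \eqref{eq-cycle} to all of $\cP$. No variable is a head of two consecutive rules of the cycle, so $OPT_H\le hp/2$.

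Let $\cP=\{P\}$, and split $H\setminus P$ into sets $X_1,X_2$ of size at most $\lceil h/2\rceil$. If one of them is an exit, then $OPT_H\le\lceil h/2\rceil$, and we use the essential set $\cE(P)$. Otherwise $\sigma(P\cup X_1)$ and $\sigma(P\cup X_2)$ are members of $\cQ$ with union $H$. Their essential sets are disjoint, and $OPT_H\le h$.
\end{proof}

\section{Implication systems with large gaps}

We now show that the constants of the last three theorems are optimal. We first construct systems of linear size in which the cardinality of a set almost decides whether it implies all variables.

\subsection*{Threshold systems}

\begin{lemma}\label{lem-threshold}
Let $0<\tau<1$ and $0<\eps<\tau/4$. There is $d$ such that, for all large $N$, some implication system $\Gamma$ on an $N$-set $U$ has nonempty bodies of size at most $d$, has $cnf(\Gamma)\le2^dN$, and satisfies:

(a) every closed set other than $U$ has fewer than $\tau N$ elements;

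(b) if $|S|\le(\tau-4\eps)N$, then $\CC_\Gamma(S)\ne U$.
\end{lemma}
\begin{proof}
Take an even $d\ge4/\eps^3$, so that $2\sqrt d\le\eps^{3/2}d$, and a graph on $U$ from Lemma \ref{lem-expander}. Let $\Gamma$ consist of all clauses $B\imp v$ in which $B$ is a set of $\lceil(\tau-\eps)d\rceil$ neighbors of $v$.

If $W$ is closed and $A=U\setminus W\ne\emptyset$, then
\[
(\tau-\eps)d|A|>e(A,W)\ge(d-2\sqrt d)\frac{|A||W|}N\ge d|A|\Bigl(\frac{|W|}N-\eps\Bigr),
\]
which proves (a). If (b) fails for $S$, let $A$ consist of the first $\lceil\eps N\rceil$ variables added by forward chaining from $S$. Each has at least $(\tau-\eps)d$ neighbors in $S\cup A$. Hence
\[
\tau-\eps\le\frac{e(A,S\cup A)}{d|A|}\le\frac{|S\cup A|}N+\eps^{3/2}\sqrt{\frac N{|A|}}\le\tau-2\eps+\frac1N ,
\]
which is false for large $N$.
\end{proof}

\subsection*{Solutions for the hierarchies}

In the next two lemmas, $0<\eps\le\frac1{20}$ and the constants in $O(\eps)$ are absolute. We identify a set with its characteristic vector. The first lemma gives a single distribution that satisfies all long covering constraints at level $r$, at almost the cost of the uniform fractional solution.

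\begin{lemma}\label{lem-spread}
Let $a>0$ and $1\le r\le\eps\sqrt a/3$. There is a random subset $X$ of $[M]=\{1,\dots,M\}$ with $\EE|X|\le(1+O(\eps))M/a$ such that
\[
\EE\bigl[(|X\cap A|-1)\,q(X)^2\bigr]\ge0
\]
for all $A\subseteq[M]$ with $|A|\ge a$ and all polynomials $q$ of degree at most $r$.
\end{lemma}
\begin{proof}
Put $\theta=1/(\eps a)$, so that $9r^2\theta\le\eps$ and $\theta\le\frac14$. Consider the increasing nodes and the Lagrange coefficients
\[
\theta_j=\frac{1+\theta}2-\frac{1-\theta}2\cos\frac{j\pi}r\in[\theta,1],\qquad \ell_j=\prod_{i\ne j}\frac{\theta_i}{\theta_i-\theta_j}\qquad(0\le j\le r).
\]
Every univariate polynomial $f$ of degree at most $r$ satisfies $f(0)=\sum_j\ell_jf(\theta_j)$. The sign of $\ell_j$ is $(-1)^j$, and this is also the value of $T_r\bigl(\frac{1+\theta-2t}{1-\theta}\bigr)$ at $t=\theta_j$. Therefore
\[
\Lambda:=\sum_j|\ell_j|=T_r\Bigl(\frac{1+\theta}{1-\theta}\Bigr)=\cosh\Bigl(r\ln\frac{1+\sqrt\theta}{1-\sqrt\theta}\Bigr)\le\cosh(3r\sqrt\theta)\le e^{\eps/2}.
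\]
Let $\pi_t$ be the distribution that includes each element of $[M]$ independently with probability $t$, and define the measure
\[
\nu=\sum_j\frac{\Lambda|\ell_j|}{a\theta_j}\,\pi_{\theta_j}.
\]
Its total mass $m$ is at most $\eps\Lambda^2\le2\eps$, and $\int|X|\,d\nu=\Lambda^2M/a$.

Fix $A$, $q$ and a set $S\subseteq[M]$. Then $f(t)=\int q(S\cup X)\,d\pi_t(X)$ is a polynomial of degree at most $r$, with $f(0)=q(S)$. For $0<t\le1$ we have
\[
\int\frac{d\pi_t(X)}{|X\cap A|+1}=\frac{1-(1-t)^{|A|+1}}{(|A|+1)t}\le\frac1{at}.
\]
Two applications of the Cauchy--Schwarz inequality now give
\begin{equation}\label{eq-key}
q(S)^2\le\Lambda\sum_j|\ell_j|f(\theta_j)^2\le\int(|X\cap A|+1)\,q(S\cup X)^2\,d\nu(X).
\end{equation}

Let $\nu_0$ be the unit mass at $\emptyset$. For $k\ge1$, let $\nu_k$ be the image of the product of $k$ copies of $\nu$ under $(X_1,\dots,X_k)\mapsto X_1\cup\dots\cup X_k$. Put $c_k=\int q^2\,d\nu_k\le m^k\max q^2$. Integrate \eqref{eq-key} over $S$ with respect to $\nu_{k-1}$, and use $|X\cap A|\le|(S\cup X)\cap A|$. This yields
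\[
\int(|X\cap A|-1)\,q(X)^2\,d\nu_k\ge c_{k-1}-2c_k\qquad(k\ge1).
\]
As $2m<1$, the measure $\mu=\nu_0+\sum_{k\ge1}2^{k-1}\nu_k$ is finite and $2^kc_k\to0$. By telescoping,
\[
\int(|X\cap A|-1)\,q(X)^2\,d\mu\ge-c_0+\sum_{k\ge1}(2^{k-1}c_{k-1}-2^kc_k)=0 .
\]
The measure $\mu$ does not depend on $A$ or $q$, its mass is at least $1$, and
\[
\int|X|\,d\mu\le\sum_{k\ge1}2^{k-1}km^{k-1}\Lambda^2\frac Ma\le\frac{e^\eps}{(1-4\eps)^2}\cdot\frac Ma .
\]
Normalizing $\mu$ gives the required distribution.
\end{proof}

This distribution occasionally produces very large sets, so it need not respect a lifted bound on the objective. Taking many independent copies removes the difficulty.

\begin{lemma}\label{lem-blocks}
Suppose a covering program is the disjoint union of a program with $0$-$1$ optimum $M_0$ and of $R$ further programs, called blocks. Suppose each block has at most $M$ variables, and each constraint of a block has at least $a$ variables. Then
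\begin{align*}
SA_r&\le M_0+(1+O(\eps))RM/a+r&&\text{for }1\le r\le\eps a,\\
LAS_r&\le M_0+(1+O(\eps))RM/a+2M\sqrt{Rr}&&\text{for }1\le r\le\eps\sqrt a/3.
\end{align*}
\end{lemma}
\begin{proof}
Fix the variables outside the blocks to an optimal $0$-$1$ solution. In both cases $L$ will be the expectation over a random assignment to the remaining variables.

For the first bound, set each block variable to $1$ independently with probability $1/(a-r)$. Condition on the values of at most $r$ variables. Every block constraint keeps at least $a-r$ unconditioned variables, so its left side has expectation at least $1$. The expectation of the objective is at most $M_0+RM/(a-r)+r$. These are the Sherali--Adams conditions.

For the second bound, choose independent sets $X_1,\dots,X_R$ in the blocks by Lemma \ref{lem-spread}. The condition for a constraint of block $i$ follows by conditioning on all $X_j$ with $j\ne i$. It remains to treat the objective.

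Let $\deg q\le r$, let $\EE_i$ average over $X_i$ alone, and write $\|q\|^2=\EE q^2$. Each monomial of $q$ involves at most $r$ blocks. So the Efron--Stein orthogonal decomposition \cite[Section 8.3]{OD14} has the form $q=\sum_{|J|\le r}q_J$ with $J\subseteq[R]$, where $q-\EE_iq=\sum_{J\ni i}q_J$. Consequently $\sum_i\|q-\EE_iq\|^2\le r\|q\|^2$. The variable $f_i=|X_i|-\EE|X_i|$ has mean zero, is independent of $\EE_iq$, and satisfies $|f_i|\le M$. Hence
\[
\sum_i\EE[f_iq^2]=\sum_i\EE\bigl[f_i(q-\EE_iq)(q+\EE_iq)\bigr]\le2M\|q\|\sum_i\|q-\EE_iq\|\le2M\sqrt{Rr}\,\|q\|^2 .
\]
This is the condition for the objective with $Z=M_0+\sum_i\EE|X_i|+2M\sqrt{Rr}$.
\end{proof}

\subsection*{The examples}

\begin{theorem}\label{thm-gap}
For every $\delta>0$ there are $d$ and $c>0$ such that, for all large $n$, some nonempty implication system on $n$ variables with bodies of size at most $d$ satisfies
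\[
OPT\ge\Bigl(\frac14-\delta\Bigr)n\cdot\max\{LP,\ SA_{\lfloor cn\rfloor},\ LAS_{\lfloor c\sqrt n\rfloor}\}
\quad\text{and}\quad OPT\ge\Bigl(\frac12-\delta\Bigr)n\cdot ess .
\]
\end{theorem}
\begin{proof}
Fix $\eps$ sufficiently small in terms of $\delta$, and put $c=\eps/6$. Split $V$ into a set $Y$ of size $\lceil\eps n\rceil$ and a set $U$ of size $N$. Take $\Gamma$ on $U$ from Lemma \ref{lem-threshold} with $\tau=\frac12$, and let
\[
\Phi=\Gamma\cup\{T\imp U\mid T\subseteq Y,\ |T|=3\}.
\]
There are $R=\Theta(n^3)$ triples $T$.

The classes with closure inside $U$ are those of $\Gamma$, and their optima sum to $M_0\le cnf(\Gamma)=O(n)$. Every other body closure has the form $H=T\cup U$, and then $\Phi_{\subsetneq H}=\Gamma$. No variable of $Y$ is a head, so $\cQ_H$ consists of the sets $T\cup W$ with $W\subsetneq U$ closed for $\Gamma$. In particular $\cP_H=\{T\}$.

By Lemma \ref{lem-threshold}(a), the program of this class is a block with $M=N$ and $a=N/2$. Its $0$-$1$ solutions are the head sets $X$ with $\CC_\Gamma(X)=U$. Part (b) of that lemma therefore gives
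\[
OPT\ge(\tfrac12-4\eps)NR=(\tfrac12-O(\eps))nR .
\]
On the other hand, Lemma \ref{lem-blocks} applies at the stated levels, and its additive terms are $O(n^{11/4})=o(R)$. Thus all three relaxations have value at most $(2+O(\eps))R$, which proves the first inequality.

Consider now non-closed sets with pairwise disjoint essential sets. At most $cnf(\Gamma)$ of them violate $\Gamma$. Each of the others contains a triple $T$ and fewer than $N/2$ elements of $U$. Two such sets containing the same $T$ would miss a common $v\in U$, and both would violate $T\imp v$. Hence $ess\le R+O(n)$, which proves the second inequality.
\end{proof}

The gap in this example comes from classes with a single member. In the next one it lies within one large class, so it survives even if all other classes are solved exactly.

\begin{theorem}\label{thm-gaplarge}
For every $\delta>0$ there is $c>0$ such that, for all large $n$, some implication system on $n$ variables has a class $\cP_H$ with $n^3$ members and
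\[
OPT_H\ge\Bigl(\frac4{27}-\delta\Bigr)n\cdot\max\{LP_H,\ SA_{\lfloor cn\rfloor},\ LAS_{\lfloor c\sqrt n\rfloor}\},
\]
where the hierarchies are applied to the program of this class. The optima of all other classes sum to $O(n)$.
\end{theorem}
\begin{proof}
Again fix a small $\eps$ and put $c=\eps/6$. Let $V=U\cup\{t\}$ with $|U|=N=n-1$, and take $\Gamma$ on $U$ from Lemma \ref{lem-threshold} with $\tau=\frac59-\eps$. Choose $R=n^3$ subsets $S_i$ of $U$, including each element independently with probability $\frac13$. By Hoeffding's inequality and a union bound, for large $n$ there is an outcome with
\[
\bigl||S_i|-N/3\bigr|\le\eps N\quad\text{and}\quad|S_i\cup S_j|\ge\tau N\qquad\text{for all }i\ne j .
\]
Let $\Phi=\Gamma\cup\{S_i\cup\{t\}\imp U\setminus S_i\mid i\in[R]\}$ and $H=V$. Then $\Phi_{\subsetneq H}=\Gamma$, and all classes other than $\cP_H$ are those of $\Gamma$.

The members of $\cQ_H$ are the sets $W\cup\{t\}$ such that $W\subsetneq U$ is closed for $\Gamma$ and contains some $S_i$. By Lemma \ref{lem-threshold}(a), the index $i$ is unique. By part (b), $\CC_\Gamma(S_i)\ne U$. So $\cP_H$ consists of the $R$ distinct sets $P_i=\CC_\Gamma(S_i)\cup\{t\}$. The program of the class splits into $R$ blocks, one for each $P_i$, with $M=(\frac23+\eps)N$ and $a=\frac49N$. By Lemma \ref{lem-blocks}, the three relaxations have value at most $(\frac32+O(\eps))R$.

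In a $0$-$1$ solution, the head set $X$ of $P_i$ must satisfy $\CC_\Gamma(S_i\cup X)=U$. Otherwise the constraint of $\CC_\Gamma(S_i\cup X)\cup\{t\}$ would fail. Lemma \ref{lem-threshold}(b) gives $|X|\ge(\tau-4\eps)N-|S_i|\ge(\frac29-6\eps)N$. The ratio is therefore at least $(\frac29\cdot\frac23-O(\eps))n$.
\end{proof}

\section{Higher levels of the Lasserre hierarchy}

It remains to show that the order $\sqrt n$ in Theorem \ref{thm-gap} cannot be increased. The reason is that, above this level, a set of variables with small weight contains a small integral cover of the constraints supported on it.

\begin{lemma}\label{lem-small}
There is an absolute constant $C$ with the following property. Let $1\le s\le M$ be integers, and let $L$ be a level $r$ Lasserre solution of a covering program, where $r\ge C\sqrt{Ms}\log(2s)$. Let $I$ be a set of at most $M$ variables with $L(\sum_{i\in I}x_i)\le s/2$. Then some set $S\subseteq I$ of size at most $4s$ meets every constraint whose variables all lie in $I$.
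\end{lemma}
\begin{proof}
Write $F=\sum_{i\in I}x_i$ and $x_S=\prod_{i\in S}x_i$, and put
\[
F_j=F(F-1)\cdots(F-j+1)=j!\sum_{S\subseteq I,\,|S|=j}x_S .
\]
Since $x_S=x_S^2$, both $F_j$ and $F^j-F_j$ are sums of squares of polynomials of degree at most $j$. Likewise, $F$ and $M-F$ are sums of squares of polynomials of degree at most $1$. By the Markov--Luk\'acs theorem \cite[Theorem 1.21.1]{S75}, a polynomial $w$ that is nonnegative on $[0,M]$ equals $w_1^2+t(M-t)w_2^2$ or $tw_1^2+(M-t)w_2^2$, with no summand of degree above $\deg w$. So $w(F)$ is a sum of squares of polynomials of degree at most $\deg w$. Products of sums of squares are again sums of squares. We use these facts freely and check the degrees at the end.

Let $\ell=\lceil\sqrt{M/s}\rceil$, and consider the Fej\'er polynomial
\[
f(t)=\frac{M\,(1-T_\ell(1-2t/M))}{2\ell^2t},
\]
which has degree $\ell-1$. For $t=M\sin^2\varphi$ we have
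\[
f(t)=\frac{\sin^2\ell\varphi}{\ell^2\sin^2\varphi}=1-\frac2{\ell^2}\sum_{i,j=1}^{\ell}\sin^2\bigl((i-j)\varphi\bigr)\ge1-\frac{(\ell^2-1)t}{3M},
\]
using $|\sin k\varphi|\le|k\sin\varphi|$ for integers $k$. As $M/s\le\ell^2\le1+3M/s$, it follows that on $[0,M]$
\begin{equation}\label{eq-fejer}
f(t)\ge0,\qquad f(t)\ge1-t/s,\qquad tf(t)\le s .
\end{equation}

Put $k=4s$, $b=\lfloor(k+1)\log_2(2s)\rfloor+1$ and $m=k+1+b$. By \eqref{eq-fejer}, $L(f(F))\ge\frac12$. By convexity, $f^m\ge2^{-m}+m2^{1-m}(f-\frac12)$ on $[0,M]$. Hence $L(f(F)^m)\ge2^{-m}$.

Suppose the conclusion fails. Then for every $S\subseteq I$ of size $j\le k$ there is a constraint with variable set $A\subseteq I\setminus S$, and
\[
x_S(F-j-1)=x_S\Bigl(\sum_{i\in A}x_i-1\Bigr)+x_S\sum_{i\in I\setminus(S\cup A)}x_i .
\]
Multiply by $f(F)^m$, apply $L$, and sum over all $S$ of size $j$. This gives $L(F_{j+1}f(F)^m)\ge L(F_jf(F)^m)$ for $0\le j\le k$.

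On $[0,M]$ we also have $(t-k)f(t)^m\le s4^{-b}f(t)^k$. This is trivial for $t\le k$, and for $t>k$ it follows from $tf(t)\le s$ and $f(t)\le\frac14$. Altogether,
\begin{align*}
2^{-m}\le L\bigl(f(F)^m\bigr)&\le L\bigl(F_k\,(F-k)f(F)^m\bigr)\le s4^{-b}L\bigl(F_kf(F)^k\bigr)\\
&\le s4^{-b}L\bigl(F^kf(F)^k\bigr)\le s^{k+1}4^{-b}.
\end{align*}
Thus $2^b\le(2s)^{k+1}$, contrary to the choice of $b$. Every polynomial that was squared in this argument has degree $O(m\ell)=O(\sqrt{Ms}\log(2s))$, so all steps are valid for a suitable $C$.
\end{proof}

\begin{theorem}\label{thm-high}
There is an absolute constant $C'$ such that, for every integer $K\ge1$ and every $r\ge C'K\log(2K)\sqrt n$, the GD-program of any implication system on $n\ge2$ variables satisfies
\[
OPT\le\Bigl(\frac nK+8K\Bigr)LAS_r .
\]
In particular, its gap is $o(n)$ whenever $r/\sqrt n\to\infty$.
\end{theorem}
\begin{proof}
Let $L$ be a level $r$ solution, fix a class, and define $z_G$ and $z$ from the fractional solution $(L(x_{P,v}))$. We claim that a group $G$ with $z_G\le K$ has an exit of size at most $8K$.

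By Lemma \ref{lem-exit}(a), $|G|\le K$. So the set $I$ of variables $x_{Q,v}$ with $Q\in G$ has size at most $M=Kn$. Apply Lemma \ref{lem-small} with $s=2K$ to obtain $S\subseteq I$. Let $P$ be the root of $G$, and let $X$ consist of the heads outside $P$ that occur in $S$. If $X$ were not an exit, then $\sigma(P\cup X)$ would belong to $\cQ$, and all variables of its constraint would lie in $I\setminus S$. This contradicts the choice of $S$ and proves the claim.

Merge by such exits as long as there are at least two groups and one of them has $z_G\le K$. If a single group with $z_G\le K$ remains, complete by such an exit. Otherwise every group has $z_G>K$, so there are at most $z/K$ roots $P$, and we complete by the rules $P\imp H\setminus P$. At most $8Kp+hz/K\le(8K+n/K)z$ clauses are used. Summing over the classes proves the inequality. For the last statement, let $K$ tend to infinity sufficiently slowly.
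\end{proof}

The same argument shows why our examples do not amount to computational hardness. Define $z_G$ from an optimal $0$-$1$ solution. By Lemma \ref{lem-exit}(b), a group with $z_G\le K$ then has an exit of size at most $K$. For fixed $K$ we can search for such exits exhaustively, use them while any exist, and complete as above. This takes polynomial time and has ratio at most $n/K+K$. For $K\ge7$ and large $n$, it passes both constants of Theorems \ref{thm-gap} and \ref{thm-gaplarge}, which $o(\sqrt n)$ levels of the Lasserre hierarchy cannot do.

\end{document}
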